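# Forces that the Smoluchowski–Kramers objective function cannot tell apart

Claude

*Autonomous unpublished manuscript*

**Abstract.** At fixed mass, the least squares objective function based on the Smoluchowski–Kramers approximation converges to a limit that records the particle's steady density, current and kinetic energy. We ask whether these determine a periodic force. They do when the mass is small enough in terms of a given bound on the force. Without such a bound, uniqueness fails at every positive mass: there are manifolds of smooth forces, of arbitrarily large dimension, on which all three quantities are constant. The proof computes the Fredholm index of the inverse problem as a winding number and constructs forces that make the index positive.

## 1. Introduction

We study whether the force on a Brownian particle of positive mass can be recovered by fitting a massless model. He, Duan and Cheng [1] proved that the least squares fit is consistent when first the mass tends to zero and then the sample size tends to infinity. Fits of a reduced model to finely sampled data are in general biased [2]. Such a bias can in principle be corrected if the limit of the objective function still determines the force. For a periodic force $b$, this limit records the steady density $\rho$, the steady current $J$ and the mean kinetic energy. At zero mass, $b=(\rho'+J)/\rho$ in suitable units. This identity has been used to measure forces on a colloidal particle in a ring trap [3].

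Similar inversions occur in density functional theory. They have been carried out numerically for overdamped flows [4] and for time-dependent inertial flows [5]. Le Bouëdec [6] treats the time-dependent Vlasov–Poisson problem in analytic spaces, and traces its ill-posedness in finite regularity to Penrose instability. In time-dependent problems the initial phase space law is given, whereas in a steady state the velocity law is unknown. For quantum ground states, Laestadius [7] found opposite magnetic fields with the same density and total current. We know of no earlier answer for steady states of the Kramers equation.

In this paper we prove uniqueness for small mass (Theorem 3.3), an index formula (Theorem 3.4), and our main result, non-uniqueness for every positive mass (Theorem 4.5). The failure occurs for one particle in one dimension, with known mass, friction and temperature, and on an open set of forces. We use Penrose's dispersion integral [8] and the classical index theory of singular integral operators [9]. The example rests on a cell problem of the type introduced by Zakharov and Karpman [10] for plasma waves.

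## 2. Settings and assumptions

On the line, a confining force equals $\rho'/\rho$ at every mass. The simplest setting with a nonzero current is a periodic force. After a choice of units, Newton's equation is
$$\mu\ddot x=b(x)-\dot x+\sqrt2\,\dot W_t. \tag{2.1}$$
We observe $x$ at times $0=t_0<\dots<t_n=T$. For a continuous $2\pi$-periodic trial force $f$, the objective function of [1] is
$$F_n(f)=\sum_{k=1}^n\frac{|x(t_k)-x(t_{k-1})-f(x(t_{k-1}))\Delta_kt|^2}{\Delta_kt},\qquad \Delta_kt=t_k-t_{k-1}.$$
We assume the following.

- **A1.** The force $b$ is a smooth real function on $\mathbb T=\mathbb R/2\pi\mathbb Z$.
- **A2.** The process $(x\bmod2\pi,\dot x)$ is stationary.
- **A3.** The mass $\mu>0$ is fixed, while $T\to\infty$ and $\max_k\Delta_kt\to0$.

Put $\varepsilon=\sqrt\mu$ and $v=\varepsilon\dot x$. Write $\langle f\rangle$ for the average over $x\in\mathbb T$, and $f^\sharp=f-\langle f\rangle$. The process has a unique invariant probability measure (see, for example, [11]), and is therefore ergodic. Its density $p$ with respect to $dx\,dv/2\pi$ solves
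$$\varepsilon(vp_x+bp_v)=(vp+p_v)_v. \tag{2.2}$$
The transition semigroup preserves Schwartz functions. Hence every integrable solution of (2.2) is an invariant signed measure, and so a multiple of $p$.

Set $\rho=\int p\,dv$ and $J=\varepsilon^{-1}\int vp\,dv$. Testing (2.2) against $1,v,v^2$ shows that $J$ is constant, that $J=\langle b\rho\rangle$, and that $\mathbb E\dot x^2=\mu^{-1}+J\langle b\rangle$.

**Lemma 2.1.** *Under A1–A3, almost surely,*
$$T^{-1}F_n(f)\to \mu^{-1}+J\langle b\rangle-2J\langle f\rangle+\langle f^2\rho\rangle. \tag{2.3}$$

*Proof.* We have $F_n(f)=\int_0^TY_n^2\,dt$, where $Y_n=(x(t_k)-x(t_{k-1}))/\Delta_kt-f(x(t_{k-1}))$ on the $k$th interval. Extend the stationary process to negative times. Once the mesh is below $\Delta$, the difference $|Y_n(t)-\dot x(t)+f(x(t))|$ is bounded by the sum of the oscillations of $\dot x$ and $f(x)$ on $[t-\Delta,t+\Delta]$. This bound is stationary, and its second moment tends to zero with $\Delta$. The ergodic theorem gives the limit $\mathbb E|\dot x-f(x)|^2$, which is (2.3). ∎

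**Our question is whether $\rho$, $J$ and $\langle b\rangle$ determine $b$.** Since $\langle\rho\rangle=1$, knowing $(\rho,J)$ is the same as knowing
$$\Phi(b)=\rho'+J.$$

**Definition 2.2.** Write $f(x,v)=\sum_ke^{ikx}\int e^{i\xi v}\hat f_k(d\xi)$, and set
$$\|f\|_s=\sum_k(1+|k|)^s\,|\hat f_k|(\mathbb R),\qquad \|f\|=\|f\|_0.$$
Among functions with $\|f\|_s<\infty$, let $A^s$ consist of those depending on $x$ only, and $\mathcal A^s$ of those with every $\hat f_k\in L^1$. We omit the superscript $s=0$ and put $\mathcal B=A\oplus\mathcal A$.

Thus $A$ is the Wiener algebra, and $C^1(\mathbb T)$ embeds continuously in it. Elements of $\mathcal A$ vanish uniformly as $|v|\to\infty$.

**Definition 2.3.** Let $\mathcal Zf=2i\sum_ke^{ikx}\int_0^\infty\hat f_k\,d\xi$ on $\mathcal A$, and $\mathcal Zf=if$ on $A$. The *Penrose function* of $b$ is
$$Z_b(x)=\mathcal Zp_v(x)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{p_v(x,v)}{v}\,dv+i\,p_v(x,0).$$

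We have $\|\mathcal Zf\|_s\le2\|f\|_s$, and $\operatorname{Im}\mathcal Zf=f(\cdot,0)$ for real $f$. The map $\mathcal Z$ commutes with multiplication by elements of $A$. Positive dilations of $v$ change neither $\mathcal Zf$ nor $\|f\|_s$.

## 3. Identifiability

We begin with estimates for a single Fourier mode.

**Lemma 3.1.** *Let $\kappa\ge0$ and $k\in\mathbb R$. Suppose $f=f(v)$ has $\hat f\in L^1$ and solves $ikvf-\kappa(vf)'-f''=S$. Then*
$$\|f''\|,\quad \|(\kappa\xi-k)\hat f\|_{L^\infty}\ \le\ \|S\|+\kappa\|f\|.$$
*If $k\ne0$ and $10\kappa\le|k|^{2/3}$, then*
$$|k|^{2/3}\|f\|+|k|^{1/3}\|f'\|+\|f''\|\le C\|S\|. \tag{3.1}$$
*Finally, suppose $f_j\in\mathcal A$ have zero $x$-average, $\kappa_j\to0$, and $v\partial_xf_j-\kappa_j\partial_v(vf_j)-\partial_v^2f_j$ is bounded in $\mathcal B$. Then $f_j$ and $\partial_vf_j$ are precompact in $\mathcal A$.*

*Proof.* The transformed equation is
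$$(\kappa\xi-k)\hat f'+\xi^2\hat f=\hat S. \tag{3.2}$$
Thus $Y=(\kappa\xi-k)|\hat f|$ has locally bounded variation. Since $\hat f\in L^1$, it tends to zero at any zero of $\kappa\xi-k$, and along sequences going to $\pm\infty$. It satisfies $Y'+\xi^2|\hat f|\le|\hat S|+\kappa|\hat f|$. Integration over the line and over half-lines gives the first two bounds.

Splitting $\int|\hat f|$ at $|\xi|=|k|^{1/3}$ now gives $\|f\|\le5|k|^{-2/3}(\|S\|+\kappa\|f\|)$. Absorb the last term and use $\|f'\|^2\le\|f\|\|f''\|$ to obtain (3.1).

For precompactness, (3.1) makes the tails in $k$ and $\xi$ uniformly small, and (3.2) bounds the variation of each mode on bounded $\xi$-intervals. ∎

Let $M$ be the standard Gaussian density, $\mathcal H=L^2(dv/M)$, and $Nf=-(vf+f')'$. The operator $N$ is self-adjoint with simple eigenvalues $0,1,2,\dots$. Let $\mathcal H^j$ be the domain of $N^{j/2}$. Both $v$ and $\partial_v$ map $\mathcal H^{j+1}$ boundedly into $\mathcal H^j$. Put
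$$X=\{f\in\mathcal H^1:\|f'\|<\infty\},\qquad \mathcal X=\Big\{\sum_k e^{ikx}f_k:\sum_k\|f_k\|_X<\infty\Big\}.$$
The embedding $\mathcal H^2\subset X$ is compact, because $\|f'\|^2\le C\|f'\|_{L^2}\|f''\|_{L^2}$.

For $S\in X$ and $K\in\mathbb R$, let $G_KS$ be the solution $f\in\mathcal H^2$ of
$$(iKv+N)f=S',$$
with $\int f=0$ when $K=0$. For $K\ne0$ it exists because $iKv+N$ is an injective, relatively compact perturbation of $N$. Define
$$Q_KS=G_KS-M\!\int G_KS,\qquad D_KS=-iK\!\int G_KS\quad(K\ne0),\qquad D_0S=\int S.$$

**Lemma 3.2.** *Each $G_K$ is compact on $X$, and its norm tends to zero as $|K|\to\infty$. The maps $Q_K$ and $D_K$ are bounded on $X$ uniformly in $K$, and $D_KM=1$. For $K\ge8$,*
$$|D_KS+\pi\mathcal ZS'|\le C\min\{\|S'\|,\ K^{-1/3}\|S''\|\}. \tag{3.3}$$

*Proof.* Compactness follows from the embedding above, and $D_KM=1$ follows from $vM=-M'$. Let $\|S\|_X\le1$ and $f=G_KS$. The energy identity
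$$\|N^{1/2}f\|_{\mathcal H}^2=\operatorname{Re}(S',f)_{\mathcal H}\le\|S\|_{\mathcal H}\|N^{1/2}f\|_{\mathcal H}$$
bounds $Q_KS$ in $\mathcal H^1$. The moment identity $iK\int v^2f+\int vf=-\int S$ then gives $|K\int f|\le C(1+|K|)$. For bounded $K$, it follows that $D_KS$ is bounded and that $NQ_KS=S'-iKvf$ is bounded in $\mathcal H$.

As $|K|\to\infty$, the functions $f$ are bounded in $\mathcal H^1$, hence precompact in $\mathcal H$. Every limit satisfies $vf=0$. So $f\to0$ in $\mathcal H$, then in $\mathcal H^1$ by the energy identity, and then in $X$ by (3.1).

For $K\ge8$, solving (3.2) on $(0,K)$ gives
$$D_KS=-2\pi i\int_0^Km_K\,\widehat{S'}\,d\xi,\qquad m_K(\xi)=\exp\int_0^\xi\frac{1-t^2}{K-t}\,dt.$$
Here $m_K\le C$, and $|1-m_K(\xi)|\le C\xi K^{-1/3}$ for $\xi\le K^{1/3}$. This proves (3.3). Negative $K$ are handled by conjugation. ∎

Let $G,Q,D$ act on the $k$th mode as $G_{\varepsilon k},Q_{\varepsilon k},D_{\varepsilon k}$. Then $G$ is compact on $\mathcal X$, and (2.2) with its normalization becomes
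$$p+\varepsilon G(bp)=M,\qquad \Phi(b)=D(bp). \tag{3.4}$$
For smooth $b$, an element of the kernel of $I+\varepsilon Gb$ is an integrable solution of (2.2) of total mass zero, so it vanishes. By the Fredholm alternative, (3.4) defines $p\in\mathcal X$ and $\Phi(b)\in A$ as analytic functions of $b$, on an open set of real elements of $A$ containing all smooth forces.

**Theorem 3.3.** *For each $B$ there is $\mu_0>0$ such that, if $\mu<\mu_0$, two smooth forces with $\|b\|,\|\tilde b\|\le B$ and the same $(\rho,J)$ are equal.*

*Proof.* Constants here depend only on $B$. Put $r=p-\rho M$. By (3.4),
$$r=-\varepsilon Q(bp),\qquad \rho'+J=b\rho+D(br). \tag{3.5}$$
For small $\varepsilon$ we get $\|r\|_{\mathcal X}\le C\varepsilon\|\rho\|$ and $\|\rho'\|\le C\|\rho\|$. Since $|\rho_k|\le1$, we also have $\|\rho\|\le2l+1+\|\rho'\|/l$ for every integer $l\ge1$. Hence $\|\rho\|_1\le C$, and $\rho'+J=b\rho+O(\varepsilon)$.

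Apply Gronwall's inequality from a minimum point of $\rho$, forwards if $J\ge0$ and backwards otherwise. This gives $1\le e^{2\pi B}(\min\rho+C\varepsilon)$. So $1/\rho$ is bounded in $C^1$, and therefore in $A$.

Now subtract (3.5) for the two forces, using $p-\tilde p=r-\tilde r$. The first equation gives $\|r-\tilde r\|_{\mathcal X}\le C\varepsilon\|b-\tilde b\|$. The second then gives $\|\rho(b-\tilde b)\|\le C\varepsilon\|b-\tilde b\|$. For small $\varepsilon$ this forces $b=\tilde b$. ∎

**Theorem 3.4.** *Fix $\mu>0$. Suppose $b$ is smooth and $Z_b$ has no zero, and let $\nu$ be its winding number about $0$. Then $\Phi'(b)$ is a Fredholm operator on $A$, and*
$$\operatorname{ind}\Phi'(b)=-2\nu.$$
*If $\nu<0$, every neighbourhood of $b$ in $A$ contains a nonempty open set $\mathcal O$ with the following property. Each smooth force in $\mathcal O$ lies on an analytic submanifold of $A$, of dimension at least $2|\nu|-1$, consisting of smooth forces with the same $\rho$, $J$ and $\langle b\rangle$. This submanifold is continuously included in $C^\infty(\mathbb T)$.*

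*Proof.* By Lemma 3.1, for $s\ge0$,
$$b\in A^s,\ p_v\in\mathcal A^s\quad\Longrightarrow\quad p_v\in\mathcal A^{s+1/3},\ p_{vv}\in\mathcal A^s. \tag{3.6}$$
Write $Z=Z_b$, and let $P_\pm$ project onto the modes with $\pm k>0$. Differentiating (3.4) in a direction $f$ gives $\Phi'(b)f=D(fp)+D(b\dot p)$. Here $f\mapsto\dot p=-\varepsilon(I+\varepsilon Gb)^{-1}G(fp)$ is compact. By (3.3) and (3.6),
$$D(fp)=-\pi\big(P_+(Zf)+P_-(\bar Zf)\big)+Ef, \tag{3.7}$$
where $E:A\to A^{1/3}$ is bounded, hence compact on $A$.

The commutators $[P_\pm,Z]$ are norm limits of finite rank operators. By Wiener's lemma $1/Z\in A$, so $P_+Z^{-1}+P_-\bar Z^{-1}$ inverts $P_+Z+P_-\bar Z$ modulo compact operators. Deform $Z$ to $e^{i\nu x}$ through nonvanishing functions. Counting modes for this last symbol gives the index $-2\nu$.

Suppose $\nu<0$. Near $b$, the map $\tilde b\mapsto(\Phi(\tilde b),\langle\tilde b\rangle)$ is Fredholm of index $2|\nu|-1$. The kernel dimension of its derivative is upper semicontinuous, so it attains its minimum on an open set $\mathcal O$. There, Lyapunov–Schmidt reduction and the constant rank theorem show that the level sets are analytic manifolds of that dimension, which is at least the index.

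It remains to prove smoothness. A smooth force has smooth $\Phi$, by (3.3) and (3.6). Conversely, suppose $\Phi(b)$ is smooth, $Z$ has no zero, $b\in A^s$ and $p_v\in\mathcal A^s$. Then $Z$ and $Eb$ belong to $A^{s+1/3}$. By (3.7) with $f=b$, so does $P_+(Zb)$. The $k$th coefficient of $[P_+,Z]b$ involves $Z_{k-l}b_l$ only when $|k|\le|k-l|$. Hence $ZP_+b\in A^{s+1/3}$. Wiener's lemma holds in $A^{s+1/3}$, and $b$ is real, so $b\in A^{s+1/3}$. Iterate from $s=0$. Every step preserves continuous dependence on the point of the level set. ∎

## 4. An example

We construct forces with $\nu<0$ by adding a short-wave corrugation to a constant force. Slow particles are then governed by the cell problem
$$L_\beta g:=vg_x+\beta g_v-g_{vv}=0,\qquad g_v\to1\quad(|v|\to\infty), \tag{4.1}$$
where $\beta=-V'$ for a smooth real function $V$ on $\mathbb T$. We first make the curve $\mathcal Zg_v$ touch the real axis. We then create a small clockwise loop at the point of contact, and use the constant force to move the loop around the origin.

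For $S\in\mathcal B$, let $RS\in\mathcal A$ be the solution of $vf_x-f_{vv}=S^\sharp$ with $\langle f\rangle=0$. Explicitly,
$$\widehat{(RS)}_k(\xi)=\frac1{|k|}\int_{k(t-\xi)>0}e^{-|t^3-\xi^3|/(3|k|)}\,\hat S_k(dt). \tag{4.2}$$
It is unique because $e^{\xi^3/(3k)}$ is not integrable. By Lemma 3.1, $R$ and $\partial_vR$ are compact, and
$$\|RS\|_s\le C\|S\|_{s-2/3},\qquad \|\partial_vRS\|_s\le C\|S\|_{s-1/3}. \tag{4.3}$$
Define the compact operator $\mathcal T_\beta q=\partial_vR(\beta q)+\langle\beta R(\beta q)\rangle$.

**Lemma 4.1.** *The operator $I+\mathcal T_\beta$ is invertible on $\mathcal B$. The function $q=(I+\mathcal T_\beta)^{-1}1$ equals $g_v$ for a solution $g$ of (4.1), with $\langle q-\beta g\rangle=1$. The functions $q-1$, $g^\sharp$ and all their derivatives belong to $\mathcal A$ and depend continuously on $\beta\in C^\infty$. If $0\le V\le1$, then $\|q-1\|_{L^2}$ is bounded by an absolute constant.*

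*Proof.* Let $q$ be a real solution of $q+\mathcal T_\beta q=c$, with $c\in\{0,1\}$. Set
$$g=-R(\beta q)+\int_0^v\langle q\rangle.$$
Then $g_v=q$, $\langle q-\beta g\rangle=c$, and $L_\beta g=0$.

Iterating (3.1) gives all $x$-derivatives. Induction gives the $v$-derivatives, since $f=\partial_v^jg^\sharp$ solves
$$vf_x-f_{vv}=-(\beta\partial_v^jq)^\sharp-j\,\partial_x\partial_v^{j-1}g^\sharp.$$
The $L^\infty$ bound of Lemma 3.1 also places $q-c$ and $q_v$ in $L^2$. Moreover,
$$v\langle q-c\rangle=\langle Vvg_x\rangle=\langle V(q_v-\beta(q-c))\rangle\in L^2.$$
Thus $\langle q-c\rangle$ is integrable, and $g-cv$ tends uniformly to constants as $v\to\pm\infty$.

If $c=0$, put $\Gamma=0$. If $c=1$, put $\Gamma=\operatorname{sgn}(v)\psi(H)$, where $H=v^2/2+V$ and the smooth function $\psi$ vanishes for $H\le1+\max V$ and equals $\sqrt{2H}$ for large $H$. Then $r=g-\Gamma$ solves $vr_x+\beta r_v=(q-c)_v$. Multiply by $r$ and integrate. The boundary terms vanish, because $r$ tends to constants and $\langle\beta\rangle=0$. We obtain $\iint(q-c)(q-\Gamma_v)=0$, so
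$$\|q-c\|_{L^2}\le\|\Gamma_v-c\|_{L^2}.$$
For $c=0$ this gives injectivity, hence invertibility. Continuity in $\beta$ follows from the norm continuity of $\mathcal T_\beta$ and the regularity steps above. For $c=1$ and $0\le V\le1$, a fixed $\psi$ gives $|\Gamma_v-1|\le C/(1+v^2)$. ∎

Write $z_\beta=\mathcal Zq$ and $w_\beta=\operatorname{Im}z_\beta=q(\cdot,0)$.

**Lemma 4.2.** *There is $\beta_*$ such that $w_{t\beta_*}>0$ for $0\le t<1$ and $\min w_{\beta_*}=0$. At every zero $x_0$ of $w_{\beta_*}$, the corresponding solution has $q_{vv}(x_0,0)>0$.*

*Proof.* For $v\ne0$, the function $\omega=q/|v|$ solves
$$v\omega_x=\omega_{vv}+(v^{-1}-\beta)\omega_v-v^{-2}\omega. \tag{4.4}$$
It cannot have a negative interior minimum. Since $q\to1$ at infinity, $w_\beta>0$ implies $q\ge0$ everywhere.

Suppose that $w_\beta>0$ for every $\beta$. Take thin barriers $0\le V_j\le1$, supported in $[-1/j,1/j]$, with $V_j(0)=1$. The solutions $q_j$ are nonnegative, and $q_j-1$ is bounded in $L^2$. Let $\psi\ge0$ be smooth, equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. With $H=v^2/2+V_j$, put
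$$I_j(x)=\int\psi(H)q_j\,dv=-\int v\psi'(H)g_j\,dv.$$
Then $I_j(0)=0$, and (4.1) gives $I_j'=\int v\psi''(H)q_j\,dv$. By Cauchy–Schwarz,
$$\int_{1/2}^1q_j(x,v)\,dv\le I_j(x)\le C|x|^{1/2},\qquad -1<x<-1/j. \tag{4.5}$$

A weak limit $q\ge0$ solves $q_x=(q_v/v)_v$ on $(-1,0)\times(0,\infty)$. It is not identically zero there, because $q-1\in L^2$. The coefficients do not depend on $x$, so the parabolic Harnack inequality bounds $q$ below by a positive constant for $\frac12\le v\le1$ and all $x<0$ close to $0$. This contradicts (4.5).

Hence $\min w_\beta\le0$ for some $\beta$. As $w_0=1$, we may take for $\beta_*$ the first point of the segment from $0$ to $\beta$ at which $\min w=0$.

For $\beta_*$ we still have $q\ge0$. The strong maximum principle gives $\min_xq(x,1)>0$. With $B=\max|\beta_*|$, the right side of (4.4) applied to $ve^{Bv}$ equals
$$e^{Bv}\big(3B+B^2v-\beta_*(1+Bv)\big)\ge0\qquad(v>0).$$
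Comparison on $\mathbb T\times(0,1]$ therefore gives $q\ge cv^2$ there, with $c>0$. At $(x_0,0)$ we have $q=q_v=0$, so $q_{vv}\ge2c$. ∎

**Lemma 4.3.** *There are a smooth $\beta$ of mean zero and a real number $a$ such that $z_\beta-a$ has no zero and has winding number $-1$.*

*Proof.* **Step 1: the perturbation.** Take $\beta=t\beta_*$ with $t\uparrow1$, and put $w=w_\beta$ and $\eta=\min w$. Then $0<\eta\to0$. Pass to a sequence along which minimum points of $w$ converge, and translate each of them to $x=0$. The function
$$h=\frac{q-w}{v}=\int_0^1q_v(x,\theta v)\,d\theta$$
and its derivatives are bounded in $\mathcal A$. Also $L_\beta h=(q-w)_x+\beta h_v-h_{vv}$ is bounded in $\mathcal B$. Put
$$\zeta=(\mathcal Zh_v)(0),\qquad \tau=\operatorname{Im}\zeta=\tfrac12q_{vv}(0,0).$$
These converge, and the limit of $\tau$ is positive by Lemma 4.2.

Fix a real function $U$ with $U-1\in C_c^\infty(\mathbb R)$, to be chosen in Step 4. For $|x|\le\pi$, set
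$$\lambda=\eta^{-5/4},\qquad \alpha=\eta\lambda^{2/3}=\eta^{1/6},\qquad \phi(x)=\frac\eta\tau\big(U(\lambda x)-1\big),\qquad \tilde\beta=\beta-\phi'.$$
Each of $\lambda^{-1}$, $\eta\lambda^{-1/3}$ and $\eta^2$ is $o(\alpha\eta)$.

If $\chi$ is bounded in $C^2$ and has fixed compact support, the Fourier coefficients of $\chi_\lambda=\chi(\lambda\,\cdot)$ are $O(\lambda^{-1}(1+|k|/\lambda)^{-2})$. Summing separately over output modes $|k|\le\lambda$ and $|k|>\lambda$ gives
$$\|\chi_\lambda f\|_{-\theta}\le C\lambda^{-\theta}\|f\|\quad(0\le\theta<1),\qquad \|\langle\chi_\lambda f\rangle\|\le C\lambda^{-1}\|f\|. \tag{4.6}$$
By (4.3) and (4.6), $\mathcal T_{\tilde\beta}-\mathcal T_\beta$ has norm $O(\alpha)$. The maps $(I+\mathcal T_{\tilde\beta})^{-1}$ and $f\mapsto\langle\tilde\beta f\rangle$ are uniformly bounded.

**Step 2: the perturbed solution.** Let $\tilde q=(I+\mathcal T_{\tilde\beta})^{-1}1$, $\bar g=g+\phi h$, and $e=\tilde q-\bar g_v$. Direct computation gives
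$$L_{\tilde\beta}\bar g=-S,\qquad S=\phi'(w+\phi h_v)-\phi L_\beta h,$$
and
$$\langle\bar g_v-\tilde\beta\bar g\rangle=1+\langle\phi(h_v-g_x-\beta h-\tfrac12\phi h_x)\rangle=1+O(\eta/\lambda).$$
Here and below, errors are measured in $\mathcal B$. Since $\bar g^\sharp=-R(\tilde\beta\bar g_v+S)$, it follows that
$$(I+\mathcal T_{\tilde\beta})e=\partial_vRS+\langle\tilde\beta RS\rangle+O(\eta/\lambda). \tag{4.7}$$

The main part of $S$ is
$$S_0=\phi'(\eta+\tau\phi)=\frac{\eta^2\lambda}{2\tau}(U^2)'(\lambda x).$$
With $\ell=(h_v-h_v(x,0))/v=\int_0^1h_{vv}(x,\theta v)\,d\theta$, the remainder is
$$S-S_0=\phi'(w-\eta)+\phi'\phi\,(h_v(x,0)-\tau)-\phi L_\beta h+v\phi'\phi\,\ell.$$
The first two terms have the form $\eta\chi_\lambda$, because $w-\eta$ and $h_v(\cdot,0)-\tau$ vanish at $0$. By (4.6), the first three terms are $O(\eta\lambda^{-1/3})$ in $\|\cdot\|_{-1/3}$. The fourth equals
$$(v\partial_x-\partial_v^2)(\tfrac12\phi^2\ell)+\tfrac12\phi^2(\ell_{vv}-v\ell_x),$$
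where $v\ell_x=h_{vx}-h_{vx}(x,0)$ is bounded in $\mathcal B$. Its images under $R$ and $\partial_vR$ are thus $O(\eta^2)$. We may therefore replace $S$ by $S_0$ in (4.7), with error $o(\alpha\eta)$.

Put $e_0=\partial_vRS_0$. By (4.3) and (4.6),
$$\|e_0\|=O(\alpha\eta),\qquad \|RS_0\|+\|e_0\|_{-1/3}=O(\alpha\eta\lambda^{-1/3}).$$
Also $\|\mathcal T_{\tilde\beta}e_0\|\le C\|e_0\|_{-1/3}+C\alpha\|e_0\|=o(\alpha\eta)$. Hence (4.7) yields
$$\tilde q=q+\phi h_v+e_0+o(\alpha\eta). \tag{4.8}$$

**Step 3: the perturbed curve.** By (4.2),
$$\mathcal Z\partial_vR\,e^{ikx}=-c_0|k|^{-1/3}e^{ikx}\mathbf 1_{k<0},\qquad c_0=2\int_0^\infty\xi e^{-\xi^3/3}\,d\xi.$$
Thus $(\alpha\eta)^{-1}\mathcal Ze_0(y/\lambda)$ is a Riemann sum in $k/\lambda$. For $y\ne0$,
$$\int_{-\infty}^0|k|^{-1/3}e^{iky}\,dk=\Gamma(\tfrac23)\,e^{-\frac{i\pi}3\operatorname{sgn}y}|y|^{-2/3}.$$
So the sum converges, locally uniformly in $y$, to $c_1\Psi(y)$, where $c_1>0$ and
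$$\Psi(y)=-\int e^{-\frac{i\pi}3\operatorname{sgn}(y-s)}|y-s|^{-2/3}(U^2)'(s)\,ds.$$

Define the real-linear map $\Lambda z=\operatorname{Re}z-\tau^{-1}\operatorname{Re}\zeta\,\operatorname{Im}z$, and let $\Lambda_*$ be its limit. It fixes real numbers, and $\Lambda\zeta=0$. From (4.8), locally uniformly in $y$,
$$\begin{aligned}
\operatorname{Im}z_{\tilde\beta}(y/\lambda)&=\eta\,(U(y)+o(1)),\\
\Lambda z_{\tilde\beta}(y/\lambda)&=\Lambda z_\beta(0)+\alpha\eta\,(c_1\Lambda_*\Psi(y)+o(1)).
\end{aligned} \tag{4.9}$$
Everywhere outside the support of $\phi$, we have $\operatorname{Im}z_{\tilde\beta}\ge\eta-C\alpha\eta>0$.

**Step 4: the orientation.** Start with a $U$ that has exactly two zeros $y_1<y_2$ and is negative between them. We modify it so that
$$\Lambda_*\Psi(y_1)>\Lambda_*\Psi(y_2). \tag{4.10}$$
The numbers $c_\pm=\Lambda_*(e^{\mp i\pi/3})$ sum to $1$, so at least one is positive. On an interval where $U=1$, replace $U$ by $\sqrt{1+\chi}$ with a nonzero smooth bump $\chi\ge0$. Place the bump to the left of $y_1$ if $c_+>0$, and to the right of $y_2$ otherwise. On $[y_1,y_2]$, this adds to $\Lambda_*\Psi(y)$ the function
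$$\tfrac23c_+\int(y-s)^{-5/3}\chi(s)\,ds\qquad\text{or}\qquad-\tfrac23c_-\int(s-y)^{-5/3}\chi(s)\,ds,$$
respectively. In either case the addition is strictly decreasing. A large multiple of the bump gives (4.10).

Take $a=\Lambda z_\beta(0)+\frac12\alpha\eta c_1(\Lambda_*\Psi(y_1)+\Lambda_*\Psi(y_2))$. Use the positively oriented coordinates $(\Lambda z-a,\operatorname{Im}z)$ centred at $a$. By (4.9), for small $\eta$ the curve $z_{\tilde\beta}$ lies in the right half-plane near $y_1$, in the lower half-plane between $y_1$ and $y_2$, in the left half-plane near $y_2$, and in the upper half-plane on the rest of the circle. Its winding number about $a$ is $-1$. ∎

We now return to equation (2.1).

**Lemma 4.4.** *Fix $\mu>0$, $u>0$ and a smooth $\beta$ of mean zero. For $m\in\mathbb N$, put*
$$\delta=(\varepsilon m)^{-1/3},\qquad b_m(x)=\varepsilon^{-1}\big(u+\delta^{-1}\beta(mx)\big).$$
*Then, uniformly in $x$ as $m\to\infty$,*
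$$Z_{b_m}(x/m)\to uM(u)\big(z_\beta(x)-a(u)\big),\qquad a(u)=\frac1{\pi uM(u)}\int_0^\infty\xi e^{-\xi^2/2}\cos(u\xi)\,d\xi.$$
*The function $a$ maps $(0,\infty)$ onto $\mathbb R$.*

*Proof.* By uniqueness, $p$ has period $2\pi/m$. The function $P(x,v)=\delta^{-1}p(x/m,\delta v)$ solves
$$vP_x-\delta^2(vP)_v-P_{vv}=-(\beta+\delta u)P_v, \tag{4.11}$$
and $Z_{b_m}(x/m)=\mathcal ZP_v(x)$. Write $P_v=M'(\delta v-u)+e_\delta$. The first term has norm independent of $\delta$. Its Fourier transform converges weakly to the point mass at $0$ of weight $c=uM(u)$.

The function $r=\langle P\rangle-\delta^{-1}M(\delta v-u)$ has integral zero and solves $r'+(\delta^2v-\delta u)r=\langle\beta P^\sharp\rangle$. Hence $r'=B_\delta\langle\beta P^\sharp\rangle$, where
$$\widehat{B_\delta S}(\xi)=\int_0^\xi\frac{\xi}{\delta^2}\exp\Big(-\frac{\xi^2-t^2}{2\delta^2}-\frac{iu(\xi-t)}\delta\Big)\hat S(t)\,dt.$$
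For fixed $t\ne0$, the modulus of this kernel is a probability density in $\xi$, concentrated at distance $O(\delta^2)$ from $t$. Thus $\|B_\delta\|\le1$, and $B_\delta S\to S$ when $\hat S\in C_c(\mathbb R\setminus\{0\})$. By density, $B_\delta\to I$ strongly. We have
$$e_\delta=P^\sharp_v+B_\delta\langle\beta P^\sharp\rangle. \tag{4.12}$$

Let $\theta_\delta=(1+\|e_\delta\|)^{-1}$. Apply Lemma 3.1 to the nonzero modes of (4.11). Along a subsequence, $\theta_\delta P^\sharp$ and $\theta_\delta P^\sharp_v$ converge in $\mathcal A$, and $\theta_\delta\to\theta$. By (4.12), $\theta_\delta e_\delta\to e$ in $\mathcal A$, with $\theta+\|e\|=1$. Passing to the limit in (4.11) and (4.12) gives $e=-\mathcal T_\beta(\theta c+e)$. So $e=\theta c(q-1)$ by Lemma 4.1, and in particular $\theta>0$. This applies to every subsequence, whence $e_\delta\to c(q-1)$.

Since $\mathcal Z[M'(\delta v-u)]=c(i-a(u))$, the stated limit follows. Finally, the integral defining $a(u)$ tends to $1$ as $u\downarrow0$. Two integrations by parts show that it is asymptotic to $-u^{-2}$ as $u\to\infty$. Thus $a(u)$ runs from $+\infty$ to $-\infty$. ∎

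**Theorem 4.5.** *For every mass $\mu>0$ and every $d\in\mathbb N$, there is a nonempty $C^1$-open set of smooth periodic forces with the following property. Each of its elements lies on a manifold of smooth forces, of dimension at least $d$, along which $\rho$, $J$ and $\langle b\rangle$ are constant. Along this manifold, the limit (2.3) of the objective function is constant for every trial force $f$.*

*Proof.* Take $\beta$ and $a$ from Lemma 4.3, and choose $u$ with $a(u)=a$. By Lemma 4.4, for large $m$ the function $Z_{b_m}$ has no zero and winds once clockwise in each of its $m$ periods. Its winding number on $\mathbb T$ is $-m$. Apply Theorem 3.4 with $2m-1\ge d$. The resulting set $\mathcal O$ contains smooth forces, since these are dense in $A$, and they form a $C^1$-open set of smooth forces. Lemma 2.1 gives the last assertion. ∎

An embedded analytic arc in one of these manifolds gives a model $b(x,\vartheta)$, $\vartheta\in[0,1]$, that is Lipschitz in both variables and assigns distinct forces to distinct parameters. It satisfies the assumptions of [1], with stationarity understood on the circle. Yet at the given mass, the limit of the objective function does not depend on the true parameter, so no bias correction based on that limit can recover it.
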